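# Isotropic covariance functions on periodic networks: a sharp gap between short and long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderes, Møller and Rasmussen showed that every completely monotonic function of the resistance metric is a covariance function on the vertices and edges of a finite graph. We study how much can be gained at long distances by leaving this class when the graph is an infinite doubly periodic network, such as the square street grid. For continuous non-increasing isotropic correlation functions we prove a dichotomy. Either the correlation between points $r\ge2$ cells apart is always at most $Kr^{-2}\log r$, with $K$ depending only on the network, or it equals $r^{-\gamma+o(1)}$ for some $0\le\gamma<2$ and is not integrable. The order $r^{-2}\log r$ is attained. If such a function vanishes beyond $L$ cells, its integral range is $O(\log^2L)$. This order is also attained, whereas order $L^2$ is possible on the vertices of the square grid alone. Without assuming monotonicity, we show that a continuous function which is valid on one doubly periodic network for arbitrarily large values of its range parameter must be completely monotonic.

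## 1 Introduction

Street networks are a main source of spatial data on graphs, and a large street network often resembles a grid. A covariance model for such data should let the user choose a range, so that the correlation is substantial over a prescribed number of blocks and negligible much farther away. In the Euclidean plane this is done by rescaling a fixed model. On a network, rescaling can destroy positive definiteness.

Anderes, Møller and Rasmussen (2020), abbreviated AMR below, extended effective resistance from the vertices of a finite graph to all points on its edges. They proved that every completely monotonic function of this metric is a covariance function. Their class is the basis of later models for point processes (Møller and Rasmussen, 2022) and space-time data (Tang and Zimmerman, 2020; Porcu, White and Genton, 2022). Recent papers gain flexibility by changing the metric (Bolin and Simas, 2026; Alegría, 2026), and Bolin, Simas and Wallin (2023) show that isotropy can be incompatible with the Markov property.

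The known limits on enlarging the class come mainly from trees. Using stars with many edges, AMR (Corollary 3) showed that a continuous correlation function valid on all trees has unbounded support. The radial positive definite functions on the tree of infinite degree are moment sequences (Haagerup and Knudby, 2015; see also Vergara, 2019). Caffarelli, Doust and Weston (2010) found trees of bounded degree on which no power of the distance above one is a variogram. We know of no comparable result on the decay of correlations in a grid, where degrees are bounded and resistance grows only logarithmically.

In this paper we obtain sharp restrictions of this kind for every doubly periodic network. They show that a non-increasing isotropic correlation function cannot be both substantial over many cells and integrable. The obstruction comes from the edge points, and it disappears on the square grid if only vertices are used.

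### 1.1 Doubly periodic networks

We use the graphs with Euclidean edges of AMR (Definition 1). These are simple connected graphs whose edges are intervals, each a shortest path between its endpoints. A point of the graph is a vertex or a point on an edge.

**Definition 1.** A *doubly periodic network* $\mathcal G$ is a graph with Euclidean edges, except that its vertex set $\mathcal V$ and edge set $\mathcal E$ are infinite, together with an action $u\mapsto u+z$ of $\mathbb Z^2$ such that:

(a) each $z$ acts as a graph automorphism which is an isometry on every edge;

(b) no $z\ne0$ fixes a vertex;

(c) there are finitely many orbits of vertices and of edges.

The square, triangular and hexagonal grids are examples. Planarity is not required. Choose one closed edge from each orbit, and call the translates of their union *cells*. Points in the cells with indices $z$ and $z'$ are said to be $|z-z'|$ cells apart.

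On a finite connected subgraph, the resistance metric of AMR is the supremum of $(f(u)-f(v))^2$ over continuous, edgewise absolutely continuous $f$ with $\int f'^2\le1$ (AMR, Proposition 5). It decreases as the subgraph grows. We define $d_R$ on $\mathcal G$ as the limit.

**Definition 2.** A *profile* on $\mathcal G$ is a continuous function $C:[0,\infty)\to\mathbb R$ with $C(0)=1$ such that $C(d_R(u,v))$ is positive semi-definite over $\mathcal G\times\mathcal G$.

By Theorem 1(i) of AMR and passage to the limit, every completely monotonic function on $[0,\infty)$ with $C(0)=1$ is a profile.

Section 2 shows that there is a constant $\kappa=\kappa(\mathcal G)>0$ such that
$$d_R(u,v)=\frac2\kappa\log(1+r)+O(1)\tag{1}$$
for points $r$ cells apart. A resistance ball of large radius $t$ therefore has total length of order $e^{\kappa t}$. For the square grid with unit edges, $\kappa=2\pi$.

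### 1.2 Summary of main results

Throughout, $\mathcal G$ is a doubly periodic network.

**Theorem 1.** *There is a constant $K$, depending only on $\mathcal G$, such that every non-increasing profile $C$ has exactly one of the following properties.*

*(i) $C(t)\le K(1+t)e^{-\kappa t}$ for all $t\ge0$.*

*(ii) For some $\sigma\in[0,\kappa)$, the function $e^{\sigma t}C(t)$ is bounded and $C(t)=e^{-(\sigma+o(1))t}$ as $t\to\infty$.*

By (1), the correlation at $r$ cells is $O(r^{-2}\log r)$ in case (i) and $r^{-2\sigma/\kappa+o(1)}$ in case (ii). Since $K$ does not depend on $C$, a violation of (i) at a single distance forces a non-integrable tail.

A completely monotonic profile is a mixture of exponentials, so it satisfies either $C(t)\le e^{-\kappa t}$ or (ii). Thus, among non-increasing integrable models, leaving the class of AMR gains at most a factor of order $1+t$. The next theorem shows that this gain occurs.

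**Theorem 2.** *Let $\alpha,\beta>0$. The function*
$$C(t)=(1+\varepsilon t)^\alpha e^{-\beta t}$$
*is a profile for some $\varepsilon>0$ if and only if either $\beta>\kappa$, or $\beta=\kappa$ and $\alpha\le1$. In these cases it is a profile for all sufficiently small $\varepsilon>0$.*

These functions are strictly log-concave, so none is completely monotonic. On the unit square grid, for example, $(1+\varepsilon t)e^{-\beta t}$ is valid for some $\varepsilon>0$ exactly when $\beta\ge2\pi$.

Compactly supported profiles exist, and we can determine the order of their largest possible total correlation.

**Theorem 3.** *(i) There is a constant $K$, depending only on $\mathcal G$, such that every profile $C$ which vanishes on $[T,\infty)$, monotone or not, satisfies*
$$\int_0^\infty C(t)e^{\kappa t}\,dt\le K(1+T)^2 .$$

*(ii) Let $\eta$ be smooth and non-increasing, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. There are $\varepsilon,T_0>0$ such that for all $T\ge T_0$,*
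$$C_T(t)=\big(e^{-2\kappa t}+\varepsilon te^{-\kappa t}\big)\eta(t/T)$$
*is a non-increasing profile. For this profile the integral in (i) is at least $\varepsilon T^2/8$.*

The *integral range* of a profile at $u$ is $\int_{\mathcal G}C(d_R(u,v))\,dv$. For non-increasing $C\ge0$, the growth of resistance balls shows that one plus the integral range is comparable to $1+\int C(t)e^{\kappa t}dt$. Hence the largest integral range of a non-increasing profile vanishing beyond $L$ cells has order $\log^2L$ as $L\to\infty$. On a single orbit of vertices, the planar order $L^2$ is available.

**Proposition 1.** *Let $\mathcal O$ be the orbit of a vertex. There is $c>0$ such that, for every $T\ge0$, the kernel on $\mathcal O\times\mathcal O$ which equals $1$ on the diagonal and*
$$c\,\big(1-e^{\kappa(d_R(u,v)-T)/2}\big)_+^2$$
*off the diagonal is positive semi-definite.*

Distances between distinct vertices are bounded away from zero, so this kernel is a continuous non-increasing function of $d_R$. For the square grid, $\mathcal O$ is the whole vertex set. Theorems 1 and 3(i) therefore fail if the edge points are omitted.

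The restrictions extend to arbitrary profiles after a fixed local averaging.

**Theorem 4.** *There are a smooth probability density $k$ on $\mathbb R$ with $k(y)=O(e^{-\kappa|y|})$ and constants $K,K_0,K_1,\dots$, all depending only on $\mathcal G$, with the following properties. For a profile $C$, put $\bar C(t)=\int_0^\infty C(s)k(s-t)\,ds$. Then:*

*(a) $(-1)^j\bar C^{(j)}(t)\ge-K_je^{-\kappa t}$ for all $t\ge0$ and all integers $j\ge0$;*

*(b) either $\bar C(t)\le K(1+t)^2e^{-\kappa t}$ for all $t\ge0$, or $\bar C$ has property (ii) of Theorem 1.*

Part (a) yields a converse to Theorem 1(i) of AMR which needs only one network.

**Corollary 1.** *Let $C$ be continuous on $[0,\infty)$ with $C(0)=1$. Then $t\mapsto C(\beta t)$ is a profile on $\mathcal G$ for arbitrarily small $\beta>0$ if and only if $C$ is completely monotonic.*

The restrictions also apply to large finite graphs, because a failure of positive semi-definiteness involves only finitely many points. A continuous function which is invalid on $\mathcal G$ is invalid on every finite connected subgraph containing a certain finite part of $\mathcal G$. That part depends on the function, and we do not estimate its size or the constants above. Our examples are proved valid on the infinite network only.

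### 1.3 Outline for the remainder of the paper

Section 2 shows that $\kappa d_R(u,v)/2$ is close to $\log r+h(u)+h(v)$, where $r$ is a planar distance and $h$ is periodic and not constant. On the unit square grid, for instance, moving from a junction to the middle of a street adds about $1/8$ to the resistance to every remote point. Remote translates of a piece of street therefore behave like the edges of a large star.

Section 3 turns this observation into a Hankel matrix inequality with a uniformly bounded error. Section 4 derives the restrictions from that inequality, and Section 5 constructs the examples. The expansion of $d_R$ at the vertices is proved in the Appendix.

## 2 The resistance metric on $\mathcal G$ at large distances

### 2.1 Notation and terminology

The letters $K$ and $c$ denote positive constants which may change from line to line. They, and the constants in $O(\cdot)$, may depend on $\mathcal G$ and on fixed auxiliary functions and exponents. They do not depend on $C$ or $T$ unless we say so.

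A function on $\mathcal G$ is *periodic* if it is invariant under $\mathbb Z^2$. Derivatives along edges are taken with respect to arc length. Homogeneous functions on $\mathbb R^2$ are understood to be smooth away from the origin.

Since $d_R$ takes every value in $[0,\infty)$, every profile satisfies $|C|\le1$. We extend profiles by zero to the negative half-line.

### 2.2 Vertices

**Proposition 2.** *There are $\kappa>0$, an invertible $2\times2$ matrix $\Lambda$, a map $X:\mathcal V\to\mathbb R^2$ with $X(u+z)=X(u)+\Lambda z$, and a periodic function $h:\mathcal V\to\mathbb R$ such that, as $x=X(u)-X(v)$ tends to infinity,*
$$\frac\kappa2d_R(u,v)=\log|x|+h(u)+h(v)+\Omega_{uv}(x)+O(|x|^{-3}).\tag{2}$$
*Here $\Omega_{uv}$ is homogeneous of degree $-2$ and depends only on the orbits of $u$ and $v$.*

Expansions of this type are standard in random walk theory; see Fukai and Uchiyama (1996) and Kazami and Uchiyama (2008). The Appendix derives the form we need.

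Multiplying all edge lengths by $\kappa/2$ multiplies $d_R$ by the same factor, and our results are invariant under this change. **In the rest of Sections 2–5 we assume $\kappa=2$.**

### 2.3 Edge points

Let $u$ lie on a closed edge $e$ with endpoints $u_0,u_1$. Let $w_0(u),w_1(u)$ be its linear interpolation weights, and put $\lambda_e=\operatorname{len}(e)-d_R(u_0,u_1)$. Use the same notation for a point $v$ on a closed edge $e'$.

AMR define the metric as the variogram of a linearly interpolated field plus independent Brownian bridges on the edges. Computing this variogram on a finite subgraph and passing to the limit gives, for $e\ne e'$,
$$d_R(u,v)=\sum_{i,j=0}^1w_i(u)w_j(v)d_R(u_i,v_j)+\lambda_ew_0(u)w_1(u)+\lambda_{e'}w_0(v)w_1(v).\tag{3}$$
For two points at arc-length distance $y$ on the same edge $e$, it gives
$$d_R(u,v)=y-\lambda_e\,y^2/\operatorname{len}(e)^2 .\tag{4}$$
Compare Proposition 1 of Møller and Rasmussen (2022). Equations (2)–(4) imply (1).

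Extend $X$ affinely to each edge, and extend $h$ by
$$h(u)=w_0(u)h(u_0)+w_1(u)h(u_1)+\lambda_ew_0(u)w_1(u).$$
Then (3) becomes
$$d_R(u,v)-h(u)-h(v)=\sum_{i,j}w_i(u)w_j(v)\big\{d_R(u_i,v_j)-h(u_i)-h(v_j)\big\}.\tag{5}$$

**Lemma 1.** *(a) Put $x=X(u)-X(v)$ and $E(u,v)=d_R(u,v)-\log|x|-h(u)-h(v)$. For $i,j\in\{0,1\}$ we have $\partial_u^i\partial_v^jE=O(|x|^{-1})$ as $|x|\to\infty$.*

*(b) The functions $X$ and $h$ can be chosen so that, for some $\delta>0$, there is a smooth curve $u(s)$, $|s|\le2\delta$, inside one edge with $h(u(s))=s$.*

*Proof.* (a) Let $x_0$ be the value of $x$ at a corner of $e\times e'$. By (5), the function $d_R(u,v)-h(u)-h(v)-\log|x_0|$ is affine in each variable. By (2) it is $O(|x_0|^{-1})$ at the four corners. So it satisfies the stated bounds, as does $\log|x|-\log|x_0|$.

(b) The network contains a cycle. Otherwise $d_R$ would be the geodesic metric (AMR, Proposition 4), which is at least $c|x|$, contradicting (2). For an edge $e$ of a cycle we have $\lambda_e>0$, since the resistance between its endpoints is already below $\operatorname{len}(e)$ in the cycle alone. Hence $h$ is a non-constant quadratic on $e$, and $h'\ne0$ at some interior point.

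Multiplying $X$ by a positive number $\rho$ preserves (2) if $\frac12\log\rho$ is subtracted from $h$. We may thus assume that $h$ vanishes at the chosen point, and take $u(s)$ to be the local inverse of $h$. ∎

## 3 A Hankel inequality for profiles

On different edges of a star, points at distances $s$ and $s'$ from the centre have covariance $C(s+s')$. When there are many edges, this kernel must be nearly positive semi-definite. This idea underlies the results on stars and on the tree of infinite degree cited in the introduction, and its link to Laplace transforms is classical (Widder, 1941). Here we apply it to the translates of the curve in Lemma 1(b). The main task is to keep the error bounded at all scales, without assuming any smoothness of $C$.

Fix a smooth probability density $\psi$ supported in $[-\delta,\delta]$, and define
$$\chi(y)=\iint\exp\big(-e^{2(y-s-s')}\big)\psi(s)\psi(s')\,ds\,ds' .$$
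We have $\chi'<0$ and $0<1-\chi(y)\le Ke^{2y}$. All derivatives of $\chi$ are bounded, and they and $\chi$ decay faster than any exponential as $y\to\infty$. For a profile $C$, put
$$F(T)=\int_0^\infty C(t)e^{2t}\chi(t-T)\,dt.\tag{6}$$
Then $|F(T)|\le c_0e^{2T}$, where $c_0=\int e^{2y}\chi(y)\,dy$.

**Proposition 3.** *For every integer $n\ge0$ there is a constant $M_n>0$ such that, for every profile $C$, every $T\in\mathbb R$ and all real $a_0,\dots,a_n$,*
$$\sum_{i,j=0}^na_ia_jF^{(i+j)}(T)\ge-M_n\sum_{i=0}^na_i^2 .$$

*Proof.* For smooth real functions $\zeta,\tilde\zeta$ supported in $[-\delta,\delta]$, define
$$c_z(\zeta,\tilde\zeta)=\iint C\big(d_R(u(s)+z,u(s'))\big)\zeta(s)\tilde\zeta(s')\,ds\,ds'$$
and
$$H_T(\zeta,\tilde\zeta)=\sum_{z\in\mathbb Z^2}c_z(\zeta,\tilde\zeta)\,\Phi_T(\Lambda z),\qquad\Phi_T(x)=\exp(-e^{-2T}|x|^2).$$
The functions $z\mapsto c_z(\zeta,\zeta)$ and $z\mapsto\Phi_T(\Lambda z)$ are positive semi-definite on $\mathbb Z^2$. Their product is positive semi-definite and summable, so
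$$H_T(\zeta,\zeta)\ge0.\tag{7}$$
We now evaluate $H_T(\zeta,\tilde\zeta)$ up to a bounded error, for fixed $\zeta,\tilde\zeta$.

*Step 1: expansion of $c_z$.* Let $u_0,u_1$ be the endpoints of the edge containing the curve. For $z\ne0$ write $x=\Lambda z$ and $\ell=\log|x|$. By (5),
$$d_R(u(s)+z,u(s'))=\ell+s+s'+\sum_{i,j}w_i(u(s))\,w_j(u(s'))\,b_{ij},$$
where $b_{ij}=d_R(u_i+z,u_j)-h(u_i)-h(u_j)-\ell$. Taylor expansion of (2) around $x$ gives
$$b_{ij}=b^{(1)}_{ij}(x)+b^{(2)}_{ij}(x)+O(|x|^{-3}).\tag{8}$$
Here $b^{(1)}_{ij}(x)=(X(u_i)-X(u_j))\cdot x/|x|^2$ is odd and homogeneous of degree $-1$, and $b^{(2)}_{ij}$ is homogeneous of degree $-2$.

Regard $b=(b_{ij})\in\mathbb R^4$ as a small free parameter. The variable $y=s+s'+\sum w_iw_jb_{ij}$ satisfies $\partial y/\partial s\ge\frac12$, so we can substitute it for $s$. Integrating out $s'$ gives
$$c_z=\int C(\ell+y)\varrho(y,b)\,dy.$$
The function $\varrho$ is smooth, does not depend on $C$, and vanishes for $y$ outside a fixed compact interval. Moreover $\varrho(\cdot,0)=\zeta*\tilde\zeta$, and $\int\varrho(y,b)\,dy$ does not depend on $b$.

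Consequently each $b$-derivative of $\varrho$ of positive order has integral zero in $y$, and is the $y$-derivative of a smooth compactly supported function. In multi-index notation, Taylor's formula gives
$$\varrho(y,b)=\zeta*\tilde\zeta(y)+\sum_{1\le|\nu|\le2}b^\nu\varrho_\nu'(y)+O(|b|^3)$$
with $\varrho_\nu\in C_c^\infty(\mathbb R)$. Put
$$g_0(\ell)=\int C(\ell+y)\,\zeta*\tilde\zeta(y)\,dy,\qquad g_\nu(\ell)=-\int C(\ell+y)\varrho_\nu(y)\,dy .$$
Since $|C|\le1$, these functions and each of their derivatives are bounded independently of $C$. Inserting (8), we find $r_0$ such that for $|x|\ge r_0$,
$$c_z=g_0(\ell)+\sum_{1\le|\nu|\le2}g_\nu'(\ell)\big\{\omega^{(1)}_\nu(x)+\omega^{(2)}_\nu(x)\big\}+O(|x|^{-3}).\tag{9}$$
Each $\omega_\nu^{(1)}$ is odd and homogeneous of degree $-1$, each $\omega^{(2)}_\nu$ is homogeneous of degree $-2$, and neither depends on $C$.

*Step 2: summation.* Let $\theta$ be a smooth radial function, non-decreasing in $|x|$, equal to $0$ for $|x|\le r_0$ and to $1$ for $|x|\ge2r_0$. Inserting $\theta(\Lambda z)$ in the sum defining $H_T$ changes it by $O(1)$. The odd terms of (9) then cancel under $z\mapsto-z$, and the remainders sum to $O(1)$. Thus $H_T=\sum_zS(\Lambda z)+O(1)$, where
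$$S(x)=\theta(x)\Phi_T(x)\Big\{g_0(\log|x|)+\sum_\nu g_\nu'(\log|x|)\,\omega_\nu^{(2)}(x)\Big\}.$$

The quantities $|x|^j|\nabla^j\Phi_T(x)|$ are bounded uniformly in $T$. So the third derivatives of the Schwartz function $S$ are $O((1+|x|)^{-3})$, which gives $|\hat S(\xi)|\le K|\xi|^{-3}$. By Poisson summation,
$$\sum_zS(\Lambda z)=|\det\Lambda|^{-1}\int_{\mathbb R^2}S(x)\,dx+O(1).$$

In polar coordinates, the term with index $\nu$ contributes a constant times
$$\int g_\nu'(\ell)\,(\theta\Phi_T)(e^\ell)\,d\ell,$$
where $\theta\Phi_T$ is read as a function of the radius. This weight vanishes at both ends and has total variation at most $2$. Integration by parts shows that the contribution is $O(1)$.

In the term containing $g_0$ we may remove $\theta$ at cost $O(1)$. With
$$F_0(T)=\int_0^\infty C(t)e^{2t}\exp\big(-e^{2(t-T)}\big)\,dt,$$
the substitution $t=\ell+s+s'$ now yields
$$H_T(\zeta,\tilde\zeta)=\frac{2\pi}{|\det\Lambda|}\iint e^{-2(s+s')}F_0(T+s+s')\zeta(s)\tilde\zeta(s')\,ds\,ds'+O(1).\tag{10}$$

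*Step 3: choice of test functions.* Take $\zeta_i(s)=(-1)^ie^{2s}\psi^{(i)}(s)$. Since $F(T)=\iint F_0(T+s+s')\psi(s)\psi(s')\,ds\,ds'$, integration by parts in (10) gives
$$H_T(\zeta_i,\zeta_j)=\frac{2\pi}{|\det\Lambda|}F^{(i+j)}(T)+O(1).$$
The result follows from bilinearity and (7) with $\zeta=\sum a_i\zeta_i$. ∎

## 4 Restrictions on profiles

The case $n=1$ of Proposition 3 already produces the gap between the two kinds of decay.

**Lemma 2.** *For every profile, exactly one of the following holds.*

*(I) $F(T)\le K(1+T)^2$ and $F'(T)\le K(1+T)$ for all $T\ge0$.*

*(II) There is $a\in(0,2]$ such that $F(T)\to\infty$ and $F'(T)/F(T)\to a$ as $T\to\infty$, and $e^{-aT}F(T)$ is bounded on $[0,\infty)$.*

*Proof.* Put $M=M_1$ and $f=F+M+1$. By Proposition 3, the matrix
$$\begin{pmatrix}F+M&F'\\F'&F''+M\end{pmatrix}$$
is positive semi-definite. Hence $f\ge1$ and $f'^2\le f(f''+M)$.

If $f'\le\sqrt{2Mf}$ on $[0,\infty)$, then $(\sqrt f)'\le\sqrt{M/2}$ there. As $f(0)\le K$, we obtain (I).

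Otherwise $f'(T_0)>\sqrt{2Mf(T_0)}$ for some $T_0\ge0$. Consider
$$J=\frac{f'^2-2Mf}{f^2},\qquad J'=\frac{2f'}{f^3}\big\{f(f''+M)-f'^2\big\}.$$
We have $J(T_0)>0$, and $J$ is non-decreasing as long as $f'>0$. During that time $f'\ge f\sqrt{J(T_0)}\ge\sqrt{J(T_0)}$, so $f'$ never reaches zero after $T_0$.

It follows that $f$ grows at least exponentially and that $J$ increases to a limit $a^2$, with $a\in(0,\infty]$. Then $f'/f=(J+2M/f)^{1/2}\to a$, and the bound $f\le Ke^{2T}$ forces $a\le2$. Finally, $f'/f\le a+M/(af)$ on $[T_0,\infty)$, and $1/f$ is integrable there. Thus $e^{-aT}f(T)$ is bounded, which gives (II). The two alternatives exclude each other. ∎

**Proof of Theorem 4.** Take $k(y)=e^{2y}\chi(y)/c_0$, so that $\bar C(t)=e^{-2t}F(t)/c_0$. Part (b) is Lemma 2, with $\sigma=2-a$.

For (a), write $D$ for differentiation. Proposition 3, applied to the coefficients of the polynomial $(D-2)^j$, gives
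$$\bar C^{(2j)}(t)=c_0^{-1}e^{-2t}(D-2)^{2j}F(t)\ge-K_{2j}e^{-2t}.$$
Integrating the inequality of order $2j+2$ gives, for $t'>t$,
$$\bar C^{(2j+1)}(t')\ge\bar C^{(2j+1)}(t)-\tfrac12K_{2j+2}e^{-2t}.$$
If the right side were positive, $\bar C^{(2j)}(t')$ would tend to infinity with $t'$. This is impossible because $|\bar C^{(2j)}|\le\int|k^{(2j)}|$. The inequalities of odd order follow. ∎

**Proof of Corollary 1.** Sufficiency was noted after Definition 2. For necessity, suppose that $C(\beta\,\cdot)$ is a profile, and set
$$g_\beta(t)=\int C(t+\beta y)k(y)\,dy .$$
This is the local average of that profile, evaluated at $t/\beta$. Theorem 4(a) gives
$$(-1)^jg_\beta^{(j)}(t)\ge-K_j\beta^{-j}e^{-2t/\beta}.$$
As $\beta\to0$, the right side tends to zero locally uniformly on $(0,\infty)$, while $g_\beta\to C$ pointwise and boundedly there. So every $(-1)^jC^{(j)}$ is a non-negative distribution on $(0,\infty)$, and hence a measure. A function whose derivatives of all orders are measures is smooth. Therefore $C$ is completely monotonic. ∎

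**Proof of Theorem 1.** Let $C$ be non-increasing. Its limit at infinity equals that of $\bar C$, which is non-negative by Theorem 4(a). Thus $C\ge0$. For $T\ge1$, restricting the following integral to $[T-1,T]$ gives
$$F'(T)=\int_0^\infty C(t)e^{2t}|\chi'(t-T)|\,dt\ge c\,C(T)e^{2T}.\tag{11}$$
In case (I) of Lemma 2 this proves (i), since the range $t\le1$ is trivial.

In case (II), put $\sigma=2-a$. By (11), $e^{\sigma t}C(t)$ is bounded. For a lower bound, split the integral defining $F(T+m)$ at $T$:
$$F(T+m)\le\int_0^TC(t)e^{2t}dt+c_0C(T)e^{2(T+m)}\le\frac{F(T)}{\chi(0)}+c_0C(T)e^{2(T+m)}.$$
Choose $m$ with $e^{am}>1+1/\chi(0)$. Since $F(T+m)/F(T)\to e^{am}$, for all large $T$ we have
$$C(T)\ge c_0^{-1}e^{-2(T+m)}F(T)=e^{-(\sigma+o(1))T}.$$
This proves (ii). Properties (i) and (ii) are incompatible because $\sigma<2$. ∎

**Proof of Theorem 3(i).** If $C$ vanishes on $[T,\infty)$, then $F$ is bounded and case (I) holds. Using $1-\chi(y)\le Ke^{2y}$, we get
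$$\int_0^TC(t)e^{2t}dt\le F(2T)+K\int_0^Te^{4t-4T}dt\le K(1+T)^2 .\qquad∎$$

**Proof of necessity in Theorem 2.** Here constants may depend on $\alpha,\beta,\varepsilon$. Suppose the function is a profile and $\beta\le2$. By (6),
$$\chi(0)\int_0^T(1+\varepsilon t)^\alpha e^{(2-\beta)t}dt\le F(T)\le K(1+T)^{\alpha+1}e^{(2-\beta)T}.$$
If $\beta<2$, case (I) fails and case (II) would require $a=2-\beta$. But then $e^{-aT}F(T)\ge cT^\alpha$ for large $T$, which is unbounded. If $\beta=2$ and $\alpha>1$, then $F(T)$ has order $T^{\alpha+1}$, and again neither case holds. ∎

## 5 Construction of the extremal profiles

We construct the examples by perturbing exponential profiles, and measure all perturbations against one local kernel $W$. For a symmetric kernel $N$ and a finitely supported signed measure $\mu$ on $\mathcal G$, write $N[\mu]=\iint N\,d\mu\,d\mu$ and $\mu(f)=\int f\,d\mu$. Write $N\succeq N'$ if $N[\mu]\ge N'[\mu]$ for all such $\mu$.

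### 5.1 A local reference kernel

For a vertex $w$, let $\phi_w$ be the edgewise affine function equal to $1$ at $w$ and $0$ at the other vertices. Put $W_w(u,v)=\phi_w(u)\phi_w(v)$. For an edge $e$, let $W_e$ be the Brownian bridge covariance
$$W_e(u,v)=\min(u,v)-uv/\operatorname{len}(e)$$
in arc-length coordinates on $e\times e$, and zero elsewhere. Set $W=\sum_{j\in\mathcal V\cup\mathcal E}W_j$.

Given $\mu$, put $a_w=\mu(\phi_w)$, and let $g_e$ be the derivative on $e$ of $\int W_e(\cdot,v)\,\mu(dv)$. For continuous, edgewise Lipschitz $f$, the reproducing property of the bridge covariance gives
$$\mu(f)=\sum_wa_wf(w)+\sum_e\int_eg_ef',\qquad W[\mu]=\sum_wa_w^2+\sum_e\int_eg_e^2.\tag{12}$$

Let $N$ be a continuous symmetric kernel which is $C^2$ on each product of two closed edges, and define
$$\|N\|=\sup_e\sum_{e'}n_{ee'},\qquad n_{ee'}=\max_{i,j\in\{0,1\}}\ \sup_{e\times e'}|\partial_u^i\partial_v^jN|.$$
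Applying (12) in both variables gives $|N[\mu]|\le\sum n_{ee'}y_ey_{e'}$, where $y_e=|a_{u_0}|+|a_{u_1}|+\int_e|g_e|$ and $u_0,u_1$ are the endpoints of $e$. Since $2y_ey_{e'}\le y_e^2+y_{e'}^2$ and $\sum y_e^2\le KW[\mu]$, we obtain
$$|N[\mu]|\le K\|N\|\,W[\mu].\tag{13}$$

**Lemma 3.** *For every $\beta>0$ there is $c>0$ such that $e^{-\beta d_R}\succeq cW$.*

*Proof.* Given $\mu$, let $f=\int W(\cdot,v)\,\mu(dv)$. Then
$$\mu(f)=W[\mu],\qquad\sum_wf(w)^2+\int_{\mathcal G}f'^2\le KW[\mu].\tag{14}$$

Suppose first that $\mu$ has total mass zero. The reproducing kernel description in Proposition 5 of AMR, applied on finite subgraphs and followed by passage to the limit, gives
$$\mu(f)^2\le-\tfrac12d_R[\mu]\int_{\mathcal G}f'^2 .$$
By (14), there is $\tau>0$ such that $-\frac12d_R[\mu]\ge\tau W[\mu]$ for all such $\mu$. Let $d_W(u,v)=W(u,u)+W(v,v)-2W(u,v)$. We have shown that $d'=d_R-\tau d_W$ is conditionally negative definite, and it vanishes on the diagonal.

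By Schoenberg (1938), $e^{-\beta d'}$ is a correlation kernel. Conditional covariances are positive semi-definite, so for any point $o$,
$$e^{-\beta d'(u,v)}\succeq e^{-\beta d'(u,o)}e^{-\beta d'(v,o)}.$$
With $\rho(u)=e^{-\beta\tau W(u,u)}$, the exponential series gives
$$e^{-\beta\tau d_W(u,v)}=\rho(u)\rho(v)e^{2\beta\tau W(u,v)}\succeq2\beta\tau\,\rho(u)\rho(v)\sum_jW_j(u,v).$$

Let $o_j$ be the vertex $j$ or the midpoint of the edge $j$, and put $m_j(u)=\rho(u)e^{-\beta d'(u,o_j)}$. By the last two displays and Schur's product theorem, for every $\mu$ of any total mass,
$$e^{-\beta d_R}[\mu]\ge2\beta\tau\sum_jW_j[m_j\mu].\tag{15}$$
By periodicity, $m_j$ and $1/m_j$ are bounded and Lipschitz, uniformly in $j$, on the edges where $W_j$ is supported.

We now decompose $f$. For a vertex $w$, put $f_w=f(w)\phi_w/m_w(w)$. The function $f-\sum_wm_wf_w$ vanishes at every vertex. Let $f_e$ be this function divided by $m_e$ on $e$, and zero elsewhere. Then $f=\sum_jm_jf_j$, a finite sum, and
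$$\int_ef_e'^2\le K\Big\{f(u_0)^2+f(u_1)^2+\int_ef'^2\Big\}.$$
Applying (12) to the measures $m_j\mu$ gives
$$\mu(m_wf_w)^2\le Kf(w)^2\,W_w[m_w\mu],\qquad\mu(m_ef_e)^2\le W_e[m_e\mu]\int_ef_e'^2 .$$
By the Cauchy–Schwarz inequality and (14),
$$W[\mu]^2=\mu(f)^2\le KW[\mu]\sum_jW_j[m_j\mu].$$
Together with (15), this proves the lemma. ∎

### 5.2 Perturbations

**Lemma 4.** *Let $\beta>2$. If $P\in C^2[0,\infty)$ and $|P|+|P'|+|P''|\le e^{-\beta t}$, then $P(d_R)\succeq-KW$, with $K$ independent of $P$.*

*Proof.* Put $N=P(d_R)+2P'(0)\sum_eW_e$. On $e\times e$, the kernel $2W_e$ is $-|u-v|$ plus a polynomial. By (4), this cancels the corner of $P(d_R)$ on the diagonal, so $N$ is $C^2$ there with bounded derivatives.

For $e\ne e'$, equation (3) and the triangle inequality show that $\partial_ud_R$, $\partial_vd_R$ and $\partial_u\partial_vd_R$ are uniformly bounded. Hence (1) gives $\|N\|\le K\sum_z(1+|z|)^{-\beta}\le K$. Now use (13) and $0\preceq\sum_eW_e\preceq W$. ∎

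The perturbation $te^{-2t}$ is not integrable over the network, so Lemma 4 does not apply to it. The next lemma bounds its negative part. The proof rests on the inequality $p(U)^2\le2\int_{-\infty}^Up$, which corresponds to the condition $f'\le\sqrt{2Mf}$ in Lemma 2.

**Lemma 5.** *Let $p\ge0$ be smooth, with compact support in $[0,\infty)$, and suppose that $\int|p^{(j)}|\le1$ for $2\le j\le8$. Put $P(t)=e^{-2t}p(t)$. Then $P(d_R)\succeq-KW$, with $K$ independent of $p$.*

*Proof.* The assumptions give $|p^{(j)}|\le1$ for $1\le j\le7$, and $p(t)\le|t|$. Write $x=X(u)-X(v)$, $\ell=\log|x|$ and $H=h(u)+h(v)$. Define smooth compactly supported functions on $\mathbb R^2$ by
$$A_0(x)=|x|^{-2}p(\log|x|),\qquad A_1(x)=|x|^{-2}p'(\log|x|),$$
both vanishing on the unit disc. Put
$$N_0(u,v)=e^{-2H}\{A_0(x)+HA_1(x)\}.$$

*Step 1: $\|P(d_R)-N_0\|\le K$.* Pairs of edges at bounded distance contribute $O(1)$. There is no corner on the diagonal, because $P'(0)=0$. For distant pairs, $d_R=\ell+H+E$, and Taylor's formula gives
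$$P(d_R)-N_0=E\int_0^1P'(\ell+H+sE)\,ds+\frac{e^{-2H}H^2}{|x|^2}\int_0^1(1-s)p''(\ell+sH)\,ds .$$
Apply $\partial_u^i\partial_v^j$ with $i,j\in\{0,1\}$. By Lemma 1(a), the first term gives $O(|x|^{-3}\log|x|)$, which is summable over edges.

The second term gives at most $K|x|^{-2}$ times the supremum of $|p''|+|p'''|+|p^{(4)}|$ over $[\ell-K,\ell+K]$. For fixed $e$, only $O(e^{2n})$ edges $e'$ have a point with $\ell\in[n,n+1]$. The sum over $e'$ is therefore at most
$$K\sum_{j=2}^4\sum_n\sup_{[n,n+1]}|p^{(j)}|\le K\sum_{j=2}^5\int|p^{(j)}|\le K .$$
By (13), it remains to prove that $N_0\succeq-KW$.

*Step 2: Fourier transforms.* For $\xi\ne0$ put $U=-\log|\xi|$. In terms of the Bessel function $J_0$,
$$\hat A_j(\xi)=2\pi\int p^{(j)}(U+y)J_0(e^y)\,dy,\qquad j=0,1.$$
We have $|J_0(e^y)-\mathbf 1_{y<0}|\le Ke^{-|y|/2}$. Since $p$ is non-negative and $1$-Lipschitz, we also have $p(U+y)\le p(U)+|y|$ and $\int_{-\infty}^Up\ge p(U)^2/2$. Therefore
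$$\hat A_0(\xi)\ge\pi p(U)^2-K(1+p(U))\ge p(U)^2-K,\qquad|\hat A_1(\xi)|\le2\pi p(U)+K.$$
It follows that $\hat A_1^2\le K'(\hat A_0+K')$ for a large enough constant $K'$.

The sixth derivatives of $A_0$ and $A_1$ are bounded in $L^1(\mathbb R^2)$ independently of $p$, so also $|\hat A_0|+|\hat A_1|\le K|\xi|^{-6}$. Using the first estimate for $|\xi|\le1$ and the second for $|\xi|>1$, we obtain the matrix inequality
$$\begin{pmatrix}\hat A_0(\xi)&\hat A_1(\xi)\\\hat A_1(\xi)&0\end{pmatrix}\succeq-K(1+|\xi|^2)^{-3}I.\tag{16}$$

*Step 3: return to the network.* For $j=0,1$, let
$$q_j(\xi)=\int h(u)^je^{-2h(u)}e^{i\xi\cdot X(u)}\mu(du).$$
Fourier inversion and (16) give
$$N_0[\mu]=\frac1{(2\pi)^2}\int\big\{\hat A_0|q_0|^2+2\hat A_1\operatorname{Re}(q_0\overline{q_1})\big\}\,d\xi\ge-KN_1[\mu].$$
Here $N_1(u,v)=e^{-2H}\{1+h(u)h(v)\}B(x)$, where $\hat B(\xi)=(1+|\xi|^2)^{-3}$. The function $B$ is $C^2$, and it and its first two derivatives decay faster than any power. Hence $\|N_1\|<\infty$, and (13) completes the proof. ∎

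### 5.3 Proofs for the examples

Let $\eta$ be as in Theorem 3(ii). For $T\ge1$, write
$$te^{-2t}\eta(t/T)=te^{-2t}\eta(t)+e^{-2t}p_T(t),\qquad p_T(t)=t\{\eta(t/T)-\eta(t)\}.$$
The function $p_T$ is non-negative and supported in $[\frac12,T]$. For $j\ge2$, the $j$th derivative of $t\eta(t/T)$ has $L^1$ norm equal to a constant times $T^{2-j}$. So Lemma 5 applies to a fixed multiple of $p_T$, and Lemma 4 applies to a fixed multiple of $te^{-2t}\eta(t)$. We conclude that
$$d_R\,e^{-2d_R}\,\eta(d_R/T)\succeq-KW\quad\text{for all }T\ge1.\tag{17}$$

**Proof of Theorem 3(ii).** The function $e^{-4t}\{\eta(t/T)-1\}$ and its first two derivatives are bounded in absolute value by $Ke^{-T/2}e^{-3t}$. Lemmas 3 and 4, together with (17), give
$$C_T(d_R)\succeq\big(c-Ke^{-T/2}-K\varepsilon\big)W .$$
The coefficient is positive for small $\varepsilon$ and all large $T$.

For $\varepsilon\le1$, the positive function $e^{-4t}+\varepsilon te^{-2t}$ is decreasing, because $(1-2t)e^{2t}\le1$. So $C_T$ is non-increasing. Finally, $C_T(t)e^{2t}\ge\varepsilon t$ on $[0,T/2]$, which gives the lower bound $\varepsilon T^2/8$. ∎

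**Proof of sufficiency in Theorem 2.** Suppose $\beta>2$, and fix $\beta'\in(2,\beta)$. For $\varepsilon\le1$, the function $\{(1+\varepsilon t)^\alpha-1\}e^{-\beta t}$ and its first two derivatives are bounded in absolute value by $K\varepsilon e^{-\beta't}$. Lemmas 3 and 4 give $C(d_R)\succeq(c-K\varepsilon)W$.

Suppose $\beta=2$. Letting $T\to\infty$ in (17) and using Lemma 3 gives
$$(1+\varepsilon d_R)e^{-2d_R}\succeq(c-K\varepsilon)W,$$
which settles $\alpha=1$. For $\alpha<1$, multiply this profile by the completely monotonic profile $(1+\varepsilon t)^{\alpha-1}$. ∎

**Proof of Proposition 1.** Fix $u\in\mathcal O$. Put $L=e^{T-2h(u)}$, which is bounded away from zero, and $\varphi(r)=(1-r)_+^2$. By (2),
$$r(z):=\exp\{d_R(u+z,u)-2h(u)\}=|\Lambda z|+O(|\Lambda z|^{-1}),\qquad z\ne0 .$$
Since $\varphi$ is Lipschitz on $[0,\infty)$ and vanishes beyond $1$,
$$\sum_{z\ne0}\big|\varphi(r(z)/L)-\varphi(|\Lambda z|/L)\big|\le\frac KL\sum_{0<|\Lambda z|\le L+K}\frac1{|\Lambda z|}\le K_*,$$
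with $K_*$ independent of $T$.

The function $\varphi(|x|)$ is positive definite on $\mathbb R^2$ (Askey, 1973). The kernel with diagonal entries $1+K_*$ and off-diagonal entries $\varphi(r(z-z')/L)$ is the sum of $\varphi(|\Lambda(z-z')|/L)$ and a symmetric diagonally dominant kernel. It is therefore positive semi-definite. Dividing by $1+K_*$ proves the claim. ∎

## Appendix A: Proof of Proposition 2

In this appendix the edge lengths are not normalized. Give each edge the conductance $c_e=1/\operatorname{len}(e)$, and let
$$\mathcal Lf(u)=\sum_{v\sim u}c_{uv}\{f(u)-f(v)\}$$
be the Laplacian on the vertices. Let $\mathcal V_0$ be a set of representatives of the $n$ vertex orbits.

*Harmonic coordinates.* We use a harmonic realization of the graph, as in Kotani and Sunada (2000). Put $X_0(v+z)=z$ for $v\in\mathcal V_0$. The function $\mathcal LX_0$ is periodic. It sums to zero over $\mathcal V_0$, because every edge orbit is counted once in each direction. The quotient graph is connected, so adding a suitable periodic function to $X_0$ gives a map $X$ with $\mathcal LX=0$.

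Let $x_e$ be the increment of $X$ along $e$, and put $Q=\sum c_ex_ex_e^{\mathsf T}$, summed over edge orbits. The increments along a path from $v$ to $v+z$ sum to $z$, so $Q$ is positive definite. After applying a linear map $\Lambda$ of determinant one to $X$, we have $Q=qI$ with $q>0$, and $X(u+z)=X(u)+\Lambda z$.

*A Fourier formula.* The network has disjoint cutsets separating a fixed vertex from infinity, the $j$th containing $O(j)$ edges. It is recurrent by the Nash-Williams criterion, so its free and wired effective resistances agree (Lyons and Peres, 2016, Chapters 2 and 9). For vertices $u,v$, this means that
$$d_R(u,v)=\sup_{0\ne f\in\ell^2(\mathcal V)}\frac{|f(u)-f(v)|^2}{\langle f,\mathcal Lf\rangle}.$$

Let $\mathcal B=2\pi\Lambda^{-\mathsf T}[-\frac12,\frac12]^2$. The transform $\hat f(\xi)(u)=\sum_zf(u+z)e^{-i\xi\cdot X(u+z)}$ is unitary from $\ell^2(\mathcal V)$ onto $L^2(\mathcal B,(2\pi)^{-2}d\xi;\mathbb C^n)$. It turns $\mathcal L$ into multiplication by the Hermitian matrix which acts on periodic functions $g$ by
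$$\mathcal L(\xi)g(u)=\sum_{v\sim u}c_{uv}\big\{g(u)-e^{i\xi\cdot(X(v)-X(u))}g(v)\big\}.$$
Its quadratic form is $\sum c_e|g(u_0)-e^{i\xi\cdot x_e}g(u_1)|^2$, summed over edge orbits. This vanishes only if $e^{i\xi\cdot X}g$ is constant. Hence $\mathcal L(\xi)$ has an inverse $G(\xi)$ for $\xi\in\mathcal B\setminus\{0\}$, whose entries we index by vertices modulo $\mathbb Z^2$. Maximizing in each fibre gives, with $x=X(u)-X(v)$,
$$d_R(u,v)=\frac1{(2\pi)^2}\int_{\mathcal B}\big\{G_{uu}+G_{vv}-2\operatorname{Re}(e^{i\xi\cdot x}G_{uv})\big\}\,d\xi.\tag{18}$$

*The singularity at the origin.* Use an orthonormal basis whose first vector is $n^{-1/2}\mathbf 1$, and write
$$\mathcal L(\xi)=\begin{pmatrix}a&b^*\\b&D\end{pmatrix}.$$
The entries are analytic, $D(0)$ is invertible, and $a=q|\xi|^2/n+O(|\xi|^4)$. Harmonicity of $X$ gives $b=O(|\xi|^2)$. (If $n=1$, the blocks $b$ and $D$ are absent.)

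The Schur complement is therefore $a-b^*D^{-1}b=q|\xi|^2/n+O(|\xi|^4)$. By block inversion, each $G_{uv}$ is an analytic function plus
$$\frac{1+O(|\xi|^2)}{q|\xi|^2+O(|\xi|^4)},$$
with analytic numerator and denominator. Thus, near the origin,
$$G_{uv}(\xi)=\frac1{q|\xi|^2}+m_{uv}(\xi)+r_{uv}(\xi),\tag{19}$$
where $m_{uv}$ is homogeneous of degree zero and $|\partial^\nu r_{uv}(\xi)|\le K_\nu|\xi|^{1-|\nu|}$ for every multi-index $\nu$.

*Inversion.* Let $\vartheta$ be a smooth radial function, equal to $1$ near the origin and supported in a small disc inside $\mathcal B$. The function $G_{uv}-\vartheta/(q|\xi|^2)$ is bounded. The term $\vartheta/(q|\xi|^2)$ contributes to (18) the radial function
$$g(x)=\frac2{(2\pi)^2q}\int\vartheta(\xi)\frac{1-\cos\xi\cdot x}{|\xi|^2}\,d\xi .$$
Its Laplacian is a Schwartz function with integral $2/q$. The divergence theorem gives
$$g(x)=\frac1{\pi q}\log|x|+\text{constant}+O(|x|^{-3}).$$
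The remaining parts of $G_{uu}$ and $G_{vv}$ contribute constants depending only on the orbits of $u$ and $v$, respectively.

The remaining part of $G_{uv}$ is $(1-\vartheta)G_{uv}+\vartheta r_{uv}+\vartheta m_{uv}$. We treat these three terms in turn.

1. Write $x=\Lambda z+x_0$, with $x_0$ depending only on the two orbits. The function $(1-\vartheta)e^{i\xi\cdot x_0}G_{uv}$ extends from $\mathcal B$ to a smooth periodic function. Its Fourier coefficients are $O(|x|^{-3})$.

2. Split $\vartheta r_{uv}$ smoothly into pieces on which $|\xi|$ has order $2^{-j}$. By integration by parts, the $j$th piece contributes at most $K2^{-3j}\min\{1,(2^{-j}|x|)^{-4}\}$. These bounds sum to $O(|x|^{-3})$.

3. Away from the origin, the distributional Fourier transform of $m_{uv}$ is smooth and homogeneous of degree $-2$ (Stein, 1970, Chapter III). The transform of $(1-\vartheta)m_{uv}$ is $O(|x|^{-3})$, because the third derivatives of this function are integrable.

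This proves (2) with $\kappa=2\pi q$. For the unit square grid $Q=I$, so $\kappa=2\pi$. ∎
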